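# The Exact Cost of Truthful Declarations in the Dispatch of Heterogeneous Storage Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fleet of discharging storage units can be dispatched so as to minimise unserved energy without any forecast, provided that its ratings are reported correctly. This paper determines how much of that performance survives when the units have separate owners. Owners may understate, but not overstate, their capabilities, and they receive at least a uniform price for the energy they deliver. If nothing else is paid and understating must be unprofitable under every demand profile, the best causal rule serves exactly $1-1/\mathrm e$ of the servable energy, in the worst case over fleets and profiles. More generally, the optimal worst-case fraction is found in closed form when owners may gain a bounded factor by misreporting and the aggregator has a per-event budget for premiums and capacity payments. Under exact truthfulness, unserved energy can always be minimised causally if and only if the capacity budget covers the value of all the stored energy.

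## I. Introduction

The contribution of storage to security of supply depends on the order in which units are discharged during a shortfall. Evans, Tindemans and Angeli [1] showed that, for a fleet that only discharges, there is a best order: priority should go to the units that could run longest at full power. This *time-to-go policy* is causal, and it minimises energy-not-served (ENS) for every demand profile. Cruise and Zachary [2] obtained the same conclusion.

The policy takes the ratings of the units as given. When these are declared by owners who are paid for their output, it creates a perverse incentive. An owner who declares a lower power rating has a longer time-to-go and is called ahead of its rivals, while the concealed power is lost to the system. We ask how well any causal rule can perform if this incentive is to be removed, limited, or offset by payments.

Later work on the dispatch problem has mostly changed the physical model. Cross-charging is studied in [3]. Causality is shown to have a cost under availability windows in [4], and under two-way operation in [5]. A separate literature bounds the welfare lost when batteries influence prices through arbitrage [6], [7]. We keep the physical model of [1] and hold the price fixed.

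The closest mathematical work concerns online matching. Karp, Vazirani and Vazirani [8] proved that a random priority order achieves $1-1/\mathrm e$ of the optimum, and that triangular instances rule out anything better. Hathcock et al. [9] extended the guarantee to agents with matroid rank valuations. Feldman et al. [10] studied strategic agents. They observed that priority rules give no reason to hide edges when values are public, and they proved lower bounds for private values, one of which uses independent types with nested neighbourhoods. These lower bounds do not transfer to storage dispatch. Here there are no private values, all capabilities are declared in advance, and a causal rule that ignores incentives loses nothing.

The contributions of this paper are the following.

- We bound the worst-case served energy of every causal mechanism, in terms of the tolerated gain from misreporting and the budget for additional payments.
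- We construct a mechanism that attains the bound for all values of these parameters, even when each owner holds an arbitrary portfolio.
- We determine exactly, when no additional payments are made, the largest scaled-down copy of the fleet whose optimal performance can always be matched.

To our knowledge these trade-offs are new. The hard instances adapt the triangular pattern of [8], with incentive constraints taking the place of hidden information. For exact truthfulness without additional payments, our mechanism reduces to averaged random priority, whose guarantee is essentially that of [8], [9]. Its analysis uses a deletion argument and continuous ranks, as in [11], [12]. The general idea of blending a robust rule with a recommended allocation appears in [13].

## II. Problem Framework

An aggregator dispatches storage belonging to several owners during one shortfall event. There is no recharging or cross-charging. Before the event, each owner independently submits one declaration. Declared capability can be tested, so overstatement is excluded, but undeclared capability cannot be detected.

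Each owner maximises its revenue and is entitled to a uniform price, normalised to one, for every unit of energy it delivers. The aggregator may pay more, in any pattern it chooses, within a budget for the event. The entitlement is essential to the problem: if energy revenue could be withheld, payments could be made independent of dispatch.

We impose the incentive requirement for every demand profile. This is equivalent to imposing it in expectation for every belief that an owner might hold about the event.

## III. Mathematical Formulation

### A. Problem description

Time is divided into unit steps $t=1,2,\dots$. A *signal* is a non-negative sequence $y$ with finitely many non-zero terms, and its energy is $|y|\doteq\sum_t y(t)$. Inequalities and minima between signals are pointwise.

A *fleet* $A$ is a finite list of devices with energies $e_i>0$ and power ratings $\bar p_i>0$. Its total energy is $W(A)\doteq\sum_i e_i$, and its feasible signals form the set
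$$
\mathcal F_A\doteq\Big\{\sum_i u_i:\ 0\le u_i(t)\le\bar p_i\ \ \forall t,\ \ |u_i|\le e_i\Big\}.
$$
This set is convex, is compact on any finite horizon, and contains every signal lying below one of its members. We write $\theta A$ for the fleet with all energies and ratings multiplied by $\theta$, so that $\mathcal F_{\theta A}=\theta\mathcal F_A$.

Given a request signal $P$, the *servable energy* is
$$
V_A(P)\doteq\max\{|y|:\ y\in\mathcal F_A,\ y\le P\}.
$$
The minimum ENS is therefore $|P|-V_A(P)$.

### B. The time-to-go policy

Let $x_i$ be the remaining energy of device $i$ divided by $\bar p_i$. At step $t$, the discrete time policy of [1] computes
$$
\hat z=\inf\Big\{\zeta\ge0:\ \sum_i\bar p_i\max\{\min\{x_i-\zeta,1\},0\}\le P(t)\Big\}
\tag{1}
$$
and discharges each device to the new state
$$
z_i=\min\{\max\{x_i-1,\hat z\},x_i\}.
\tag{2}
$$
We denote its total output by $G_A[P]$. At step $t$ this equals $\min\{P(t),\sum_i\bar p_i\min\{x_i,1\}\}$. We use the following known result.

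**Theorem III.1** ([1, Secs. V and VI]). *For every fleet $A$ and request $P$, $|G_A[P]|=V_A(P)$.*

We also need the fact that a larger request leaves a larger residual.

**Lemma III.2.** *If $P\le P'$, then $P-G_A[P]\le P'-G_A[P']$.*

*Proof.* Suppose that the states under the two requests satisfy $x'\le x$, as they do initially. The set in (1) for $(x',P')$ contains the set for $(x,P)$, so $\hat z'\le\hat z$, and (2) gives $z'\le z$. Hence $x'\le x$ at every step. The residual at step $t$ is $\max\{P(t)-\sum_i\bar p_i\min\{x_i,1\},0\}$, and the claim follows. ∎

### C. Mechanisms

We call $A'$ an *understatement* of $A$, written $A'\preceq A$, if $\mathcal F_{A'}\subseteq\mathcal F_A$. This covers reduced ratings, withheld devices and the splitting of devices within a portfolio. It implies $W(A')\le W(A)$ and $V_{A'}\le V_A$. An owner can always honour an understatement in real time, since Theorem III.1 gives $G_A[y]=y$ for all $y\in\mathcal F_A$.

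An *instance* consists of declared fleets $A_1,\dots,A_m$, for any number $m$ of owners, and a request $P$. From now on $A$ denotes the union of the declared fleets.

A *mechanism* assigns to each instance outputs $y_j\in\mathcal F_{A_j}$, with $\sum_j y_j\le P$, and payments $\pi_j$. It serves the energy $Y\doteq\sum_j|y_j|$. It is *causal* if each $y_j(t)$ depends only on the declarations and on $P(1),\dots,P(t)$. Payments may be settled after the event.

**Definition III.3.** Let $0<\beta\le1$, $B\ge1$ and $C\ge0$. A *$(\beta,B,C)$-mechanism* satisfies, on every instance and for every owner $j$,
$$
\pi_j\ge|y_j|,
\tag{3}
$$
$$
\sum_j\pi_j\le BY+C\,W(A),
\tag{4}
$$
$$
\pi_j(A_j,A_{-j};P)\ge\beta\,\pi_j(A_j',A_{-j};P)\quad\forall A_j'\preceq A_j,
\tag{5}
$$
where $A_{-j}$ denotes the other declarations. Its *guarantee* is the largest $c$ such that $Y\ge c\,V_A(P)$ on every instance.

Thus $B$ limits premiums on delivered energy, and $C$ allows for capacity payments that are made whether or not the energy is used. Misreporting multiplies an owner's revenue by at most $1/\beta$, a bound on the incentive ratio of [14]. The mechanism is *truthful* if $\beta=1$.

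Randomisation adds nothing. If a randomised mechanism meets these requirements in expectation, then its mean outputs and payments form a deterministic mechanism that meets them, by convexity.

## IV. Results on Served Energy Under Incentive Constraints

Throughout, $\delta\doteq1-\beta$. The constructions are described in Section V, and the proofs are completed in the Appendix.

### A. The optimal guarantee

**Theorem IV.1.** *Let $0<\beta\le1$, $B\ge1$ and $0\le C\le\beta$. The largest guarantee of a causal $(\beta,B,C)$-mechanism is*
$$
c^*=B+C-(B-\delta)\gamma,
\tag{6}
$$
*where*
$$
\gamma\doteq
\begin{cases}
\left(\dfrac{B-\delta}{B-\delta C/\beta}\right)^{\beta/\delta}, & \beta<1,\\[2ex]
\mathrm e^{-(1-C)/B}, & \beta=1.
\end{cases}
$$
*No larger guarantee is possible even if every owner has a single device, all devices hold equal energy, and only power ratings can be understated.*

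In terms of adequacy, ENS can be kept within $(1-c^*)V_A(P)$ of its minimum, and this coefficient cannot be reduced. Setting $C=0$ gives the following special cases.

**Corollary IV.2.** *Without capacity payments, the optimal causal guarantee is:*

1. *$1-1/\mathrm e$ if $\beta=B=1$;*
2. *$1-\beta^{1/(1-\beta)}$ if $\beta<1$ and $B=1$;*
3. *$B(1-\mathrm e^{-1/B})=1-\frac1{2B}+O(B^{-2})$ if $\beta=1$.*

**Corollary IV.3.** *A causal $(\beta,B,C)$-mechanism that minimises ENS on every instance exists if and only if $C\ge\beta$.*

Hence no finite premium on delivered energy recovers the optimality of [1]. A truthful mechanism recovers it only if its capacity budget would pay for all of the stored energy.

### B. The role of foresight

By Theorem III.1, causality alone costs nothing. The same is true of truthfulness alone, by a standard priority argument of the kind used for matchings in [15].

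**Proposition IV.4.** *There is a non-causal $(1,1,0)$-mechanism that minimises ENS on every instance.*

The loss in Theorem IV.1 therefore arises only when the two requirements are combined.

### C. Equivalent fleet size

A planner might try to allow for incentives by simulating the time-to-go policy on a scaled-down fleet. The next result shows how far the fleet must be scaled for that estimate to be safe in every case.

**Theorem IV.5.** *Let $\beta,\theta\in(0,1]$. A causal $(\beta,1,0)$-mechanism that serves at least $V_{\theta A}(P)$ on every instance exists if and only if $\theta\le1-\beta$.*

In particular, no positive scaling factor is valid on all instances for a truthful causal mechanism that pays only for energy.

## V. Constructions

### A. A family of hard instances

Fix integers $K,M\ge2$ and $m\ge1$, and a number $\theta\in(0,1]$. For $\ell=1,\dots,K$, a device of *class* $\ell$ has energy $1/m$ and rating $1/(m\tau_\ell)$, where $\tau_\ell\doteq M^{K-\ell}$. A device can thus be declared in any class below its own. Each of the $m$ owners has one device, with classes drawn independently and uniformly.

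The request is a rising staircase of $K$ phases. Phase $k$ lasts $\tau_k$ steps at the level $\theta/(K\tau_k)$, so that it requires energy $\theta/K$. We write $P_k$ for the request that stops after phase $k$.

Class $k$ should be used by the end of phase $k$, because it is too slow to be of much help afterwards. However, the event may stop there. Whatever class $k$ has earned must then be matched, up to the factor $\beta$, for every higher class. The budget makes this impossible unless the lower classes are under-used, as the following lemma quantifies.

**Lemma V.1.** *Suppose that a causal $(\beta,B,C)$-mechanism serves at least $c\,V_{\theta A}(P)$ on every instance, where $c\ge0$. Let $\varphi$ be continuous and non-decreasing on $[0,1)$, with*
$$
\int_0^\xi\varphi+\beta(1-\xi)\varphi(\xi)=B\theta\xi+C\quad\forall\xi\in[0,1).
\tag{7}
$$
*Then, for all $\xi\in[0,1)$,*
$$
c\,\theta\le B\theta\xi+C+(1-\xi)\big(1-\beta\varphi(\xi)\big).
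\tag{8}
$$

### B. An optimal mechanism

The mechanism combines two simulated dispatches. A priority dispatch gives each owner an entitlement that understatement cannot increase. The time-to-go policy then directs further output to the right devices, to the extent that this entitlement allows.

**Weights.** Let $a_0\doteq C/\beta\le1$. For $a\in[0,1]$ define
$$
\kappa(a)\doteq\begin{cases}0,&a\le a_0,\\ \beta/(B-\delta a),&a>a_0,\end{cases}
\qquad
g(a)\doteq\exp\Big(-\int_0^a\kappa\Big),
$$
$$
w(a)\doteq\frac{1-\int_0^a g}{g(a)},\qquad \sigma(a)\doteq\kappa(a)w(a).
$$

**Lemma V.2.** *These functions satisfy $0\le\kappa\le1$, $w\ge0$, $w(0)=1$, $w'=\sigma-1$ almost everywhere, and $0\le\sigma\le\beta$. Moreover $g(1)=\gamma$ and*
$$
1-w(1)\gamma=\int_0^1g=c^*.
\tag{9}
$$

**Priority dispatch.** Give the owners independent ranks $a_j$, uniform on $[0,1]$. Owners with $a_j\le a_0$ are skipped and have $v_j\doteq0$. The others are visited in increasing order of rank, starting from the residual $P$. An owner that receives the residual $r$ has the trial output
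$$
v_j\doteq G_{A_j}\big[r/\kappa(a_j)\big]
$$
and passes on the residual $r-\kappa(a_j)v_j\ge0$. Let $r^a$ be the residual left by the owners of rank less than $a$.

**Top-up dispatch.** Run the time-to-go policy on the whole declared fleet with request $P$. Let $y_j^*$ be the output of owner $j$, and let $y^*\doteq\sum_jy_j^*$. Define
$$
s_j^a(t)\doteq y_j^*(t)\min\{1,\ r^a(t)/y^*(t)\},
\tag{10}
$$
with $s_j^a(t)\doteq0$ if $y^*(t)=0$. Then $s_j^a\in\mathcal F_{A_j}$ and $\sum_js_j^a=\min\{y^*,r^a\}$.

**Outputs and payments.** Averaging over the ranks, put $\bar v_j(a)\doteq\mathbb E[v_j\mid a_j=a]$ and $\bar s_j(a)\doteq\mathbb E[s_j^a]$. The mechanism is
$$
y_j\doteq\int_0^1\big[\sigma(a)\,\bar v_j(a)+(1-\sigma(a))\,\bar s_j(a)\big]\,da,
\tag{11}
$$
$$
\pi_j\doteq C\,W(A_j)+\int_0^1\big[\beta\,|\bar v_j(a)|+\delta\,|\bar s_j(a)|\big]\,da.
\tag{12}
$$
It is deterministic. It is also causal, because every simulated signal at step $t$ depends on the request only up to step $t$.

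Let $r^a_{-j}$ be the residual $r^a$ computed with owner $j$ omitted. It depends on neither the rank nor the declaration of that owner. The next lemma limits the gain from manipulation, and it also drives the bound on served energy.

**Lemma V.3.** *For every owner $j$ and every $a>a_0$,*
$$
|\bar s_j(a)|\ \le\ |\bar v_j(a)|\ =\ \mathbb E\,V_{A_j}\big(r^a_{-j}/\kappa(a)\big).
$$

### C. A reserve mechanism

A simpler rule attains the bound of Theorem IV.5 when $0<\beta<1$. Split each declared fleet into a primary part $\beta A_j$ and a reserve $\delta A_j$. Dispatch the primary parts in a fixed order:
$$
r_0\doteq P,\qquad v_j\doteq G_{\beta A_j}[r_{j-1}],\qquad r_j\doteq r_{j-1}-v_j.
$$
Let $y_j^*$ now be the output of owner $j$ when the time-to-go policy is simulated on $\delta A$ with request $P$. Define $s_j$ by (10), with $r_m$ in place of $r^a$. The outputs and payments are
$$
y_j\doteq v_j+s_j,\qquad\pi_j\doteq|y_j|.
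\tag{13}
$$

## VI. Numerical Examples

### A. Two batteries

The bound of Theorem IV.1 is approached with many owners and widely spread durations. Substantial losses nevertheless occur with two 1 MWh batteries and half-hour steps. Call a battery *fast* if it is rated at 2 MW and *slow* if it is rated at 0.25 MW. These are durations of 30 minutes and 4 hours. Only energy is paid for.

*1) Manipulation of the time-to-go policy.* Suppose that both batteries are fast and that each may be declared as either fast or slow. The request lasts one step. It is 0.25 MW with probability $16/17$ and 4 MW otherwise, and the owners know only these probabilities.

**Table I.** Expected output of an owner, in units of $1/17$ MWh.

| | Rival declares fast | Rival declares slow |
|---|---|---|
| Declare fast | 2 | 1 |
| Declare slow | 2.125 | 1.125 |

Table I shows that declaring slow is strictly dominant. The expected served energy then falls to $9/16$ of its value under truthful declarations.

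*2) A bound for all truthful rules.* Consider a causal $(1,1,0)$-mechanism with guarantee $c$ on pairs of such batteries, and request 0.25 MW for 4 hours. If both batteries are slow, one owner, say the second, delivers at least $c/2$ MWh. By truthfulness it delivers at least this much when its battery is fast. The first, slow, battery then delivers at most $1-c/2$ MWh.

Now append one step at 2 MW. The servable energy of this slow and fast pair is 2 MWh, but the slow battery can add only $1/8$ MWh. Hence $2c\le1+(1-c/2)+1/8$, which gives $c\le0.85$.

### B. Values of the optimal guarantee

**Table II.** The optimal guarantee (6), for several budgets $(B,C)$.

| | $(1,0)$ | $(2,0)$ | $(10,0)$ | $(1,0.25)$ | $(1,0.5)$ |
|---|---|---|---|---|---|
| $\beta=1$ | 0.632 | 0.787 | 0.952 | 0.778 | 0.893 |
| $\beta=0.9$ | 0.651 | 0.803 | 0.956 | 0.801 | 0.917 |
| $\beta=0.5$ | 0.750 | 0.875 | 0.975 | 0.917 | 1 |

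Tolerating a small gain from misreporting helps little. Without additional payments, a quarter of the servable energy can be lost even if owners are allowed to double their revenue by misreporting. A truthful mechanism without capacity payments needs $B\approx50$ to guarantee 99%.

## VII. Conclusions and Future Work

The optimality of causal storage dispatch does not survive the requirement that owners paid for their energy should be willing to declare their full capability. We have determined the resulting worst-case loss exactly, together with the extent to which payments and tolerated manipulation reduce it.

Our incentive and budget conditions apply to each event. The optimal guarantee when they need only hold on average over a known distribution of events remains open. So do the exact guarantees for a fixed number of owners, for a bounded range of durations, and under collusion. We have also not studied the cost of computing the averages in (11).

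## Appendix

### A. Proof of Lemma V.1

We use the instances of Section V-A, for which $W(A)=1$. Expectations are over the classes.

*Servable energy.* Let $n_k$ be the number of devices of class $k$. In the fleet $\theta A$, these devices can deliver energy $\theta n_k/m$ at a constant rate during phase $k$. Hence $V_{\theta A}(P_K)\ge\theta\sum_k\min\{n_k/m,1/K\}$. Each $n_k/m$ has mean $1/K$ and variance at most $1/(Km)$, so
$$
\mathbb E\,V_{\theta A}(P_K)\ge\theta\big(1-\sqrt{K/m}\big).
\tag{A.1}
$$

*Constraints on the mechanism.* Under the request $P_k$, define
$$
d_k(\ell)\doteq\sum_{j=1}^m\mathbb E\big[\,|y_j|\ \big|\ j\text{ has class }\ell\,\big],\qquad
q_k(\ell)\doteq\sum_{j=1}^m\mathbb E\big[\pi_j\ \big|\ j\text{ has class }\ell\,\big].
$$
Let $b_k\doteq d_k(k)$. Since each device holds energy $1/m$, we have $b_k\le1$.

The expected total payment is $K^{-1}\sum_\ell q_k(\ell)$, and $Y\le\theta k/K$. Thus (4) gives
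$$
\sum_{\ell=1}^K q_k(\ell)\le B\theta k+CK.
$$
We bound the terms on the left from below.

- If $\ell\le k$, then (3) and causality give $q_k(\ell)\ge d_k(\ell)\ge b_\ell$.
- If $\ell>k$, a device of class $\ell$ can be declared in class $k$. The other owners' classes have the same distribution under either conditioning. Averaging (5) therefore gives $q_k(\ell)\ge\beta q_k(k)\ge\beta b_k$.

Writing $H_k\doteq b_1+\dots+b_k$, with $H_0=0$, we obtain
$$
H_k+\beta(K-k)(H_k-H_{k-1})\le B\theta k+CK.
\tag{A.2}
$$

*Comparison with $\varphi$.* For $0\le k<K$ let $\Phi_k\doteq\sum_{\ell=1}^k\varphi(\ell/K)$. As $\varphi$ is non-decreasing, $\Phi_k\ge K\int_0^{k/K}\varphi$. For $1\le k<K$, equation (7) then implies
$$
\Phi_k+\beta(K-k)(\Phi_k-\Phi_{k-1})\ge B\theta k+CK.
$$
Subtracting this from (A.2) gives
$$
\big(1+\beta(K-k)\big)(H_k-\Phi_k)\le\beta(K-k)(H_{k-1}-\Phi_{k-1}).
$$
By induction $H_k\le\Phi_k$. Consequently $H_K\le\Phi_k+K-k$ for all $0\le k<K$.

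*Served energy.* At most $\tau_\ell/(M-1)$ steps of $P_K$ follow phase $\ell$. Causality and the power ratings give $d_K(\ell)\le b_\ell+1/(M-1)$. The expected energy served under $P_K$ is $K^{-1}\sum_\ell d_K(\ell)$. Together with (A.1), this yields
$$
c\,\theta\big(1-\sqrt{K/m}\big)\le\frac{\Phi_k}{K}+1-\frac kK+\frac1{M-1}.
$$
Take $m=K^2$, $M=K$ and $k=\lfloor\xi K\rfloor$, and let $K\to\infty$. We obtain $c\,\theta\le\int_0^\xi\varphi+1-\xi$, which is (8) by (7). ∎

### B. Proof of Lemma V.2

Since $B-\delta a\ge1-\delta=\beta$, we have $0\le\kappa\le1$. It follows that $0<g\le1$, so that $w\ge0$ and $\sigma\ge0$. Clearly $w(0)=1$, and differentiation gives $w'=\kappa w-1=\sigma-1$.

Let $D(a)\doteq B-\delta a-w(a)$. Then $D(0)=B-1\ge0$ and $D'=\beta-\sigma$. This derivative equals $\beta$ on $(0,a_0)$ and $\kappa D$ on $(a_0,1)$, so $D\ge0$ throughout. Hence $\beta-\sigma=\kappa D\ge0$ on $(a_0,1]$, while $\sigma=0$ elsewhere.

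Integrating $\kappa$ gives $g(1)=\gamma$. On $(a_0,1)$, the derivative of $(B-\delta a)g(a)$ is $-\delta g-\beta g=-g$. Therefore
$$
\int_0^1g=a_0+(B-\delta a_0)-(B-\delta)\gamma=c^*.
$$
The other equality in (9) follows from the definition of $w(1)$. ∎

### C. Proof of Lemma V.3

Fix the ranks of the owners other than $j$. Ties have probability zero and are ignored. If $a_j=a$, then owner $j$ receives the residual $r^a_{-j}$, and Theorem III.1 gives $|v_j|=V_{A_j}(r^a_{-j}/\kappa(a))$. Averaging proves the equality.

Now let $a_j$ be arbitrary. A visit to owner $j$ can only lower the residual. Every later visit, to an owner $i$ with $\kappa_i\doteq\kappa(a_i)>0$, applies the map
$$
r\mapsto\kappa_i\big(r/\kappa_i-G_{A_i}[r/\kappa_i]\big),
$$
which preserves the pointwise order by Lemma III.2. Hence $r^a\le r^a_{-j}$. Since $\kappa(a)\le1$,
$$
s_j^a\le r^a\le r^a_{-j}/\kappa(a).
$$
As $s_j^a\in\mathcal F_{A_j}$, it follows that $|s_j^a|\le V_{A_j}(r^a_{-j}/\kappa(a))$. Averaging over all the ranks proves the inequality. ∎

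### D. Proof of Theorem IV.1

**Impossibility.** On $[0,1)$ define
$$
\psi(\xi)\doteq\begin{cases}\big(1-(1-\xi)^{\delta/\beta}\big)/\delta,&\delta>0,\\ -\ln(1-\xi),&\delta=0.\end{cases}
\tag{A.3}
$$
This function is increasing, with $\psi(0)=0$ and $\delta\psi+\beta(1-\xi)\psi'=1$.

Take $\theta=1$ and $\varphi\doteq a_0+(B-\delta a_0)\psi$, which is also increasing. Both sides of (7) equal $C$ at $\xi=0$, and both have derivative $B$, so (7) holds. At $\xi=1-\gamma\in[0,1)$, substitution gives $\varphi(\xi)=1$. By Lemma V.1, any guarantee $c$ satisfies
$$
c\le B(1-\gamma)+C+\delta\gamma=c^*.
$$
The proof of that lemma used only single devices of equal energy and understatements of power.

**Attainment.** We verify the requirements for the mechanism (11)–(12). Write $V\doteq V_A(P)=|y^*|$, and put
$$
U(a)\doteq\sum_j|\bar v_j(a)|,\qquad S(a)\doteq\sum_j|\bar s_j(a)|,\qquad N(a)\doteq\mathbb E\,|P-r^a|.
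$$
The mean residual $\bar r(a)\doteq\mathbb E[r^a]$ satisfies
$$
\bar r(a)=P-\int_0^a\kappa(b)\sum_j\bar v_j(b)\,db.
\tag{A.4}
$$
Thus $\bar r$ and $N$ are absolutely continuous, with $N(0)=0$ and $N'=\kappa U$ almost everywhere. Since $y^*\le P$ and $r^a\le P$, we have $\min\{y^*,r^a\}\ge y^*-(P-r^a)$. Therefore
$$
S(a)\ge V-N(a).
\tag{A.5}
$$

*1) Feasibility.* By Lemma V.2, $y_j$ is an average of members of $\mathcal F_{A_j}$, all supported within the support of $P$. It therefore lies in $\mathcal F_{A_j}$. Using $\sigma=\kappa w$, $1-\sigma=-w'\ge0$, (A.4) and $\sum_j\bar s_j\le\bar r$, we have at every time step
$$
\sum_jy_j\le\int_0^1\big(-w\,\bar r'-w'\,\bar r\big)\,da=P-w(1)\bar r(1)\le P.
$$

*2) Guarantee.* Lemma V.3 and (A.5) give $N'=\kappa U\ge\kappa(V-N)$ for almost every $a>a_0$. Both sides vanish for $a<a_0$. Hence $(V-N)/g$ is non-increasing, and $V-N(1)\le\gamma V$. By (A.5) and (9),
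$$
\begin{aligned}
Y&=\int_0^1\big(wN'-w'S\big)\,da\ \ge\ \int_0^1\big(wN'-w'(V-N)\big)\,da\\
&=V-w(1)\big(V-N(1)\big)\ \ge\ c^*V.
\end{aligned}
$$

*3) Condition (3).* Define
$$
R_j(a)\doteq\begin{cases}W(A_j),&a\le a_0,\\ |\bar v_j(a)|,&a>a_0.\end{cases}
$$
Then $|\bar s_j(a)|\le R_j(a)$ for all $a$, by feasibility when $a\le a_0$ and by Lemma V.3 otherwise. Since $C=\beta a_0$ and $\sigma=0$ on $[0,a_0]$,
$$
\pi_j=\int_0^1\big(\beta R_j+\delta|\bar s_j|\big)\,da,\qquad
|y_j|=\int_0^1\big(\sigma R_j+(1-\sigma)|\bar s_j|\big)\,da.
\tag{A.6}
$$
Hence $\pi_j-|y_j|=\int_0^1(\beta-\sigma)(R_j-|\bar s_j|)\,da\ge0$.

*4) Condition (4).* Let $h(a)\doteq B-\delta a-Bw(a)$. Then $h(0)=0$ and
$$
h'=B(1-\sigma)-\delta\ge(B-1)\delta\ge0.
$$
For $a>a_0$ we have $\kappa h=\beta-B\sigma$, and so $(\beta-B\sigma)U=hN'$. This identity also holds for $a<a_0$, where $U=N'=0$. Using (A.5),
$$
\begin{aligned}
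BY+C\,W(A)-\sum_j\pi_j&=\int_0^1\big(h'S-hN'\big)\,da\\
&\ge\int_0^1\big(h'(V-N)-hN'\big)\,da\ =\ h(1)\big(V-N(1)\big).
\end{aligned}
$$
The signal $P-r^1=\sum_j\kappa(a_j)v_j$ is at most $P$, and it lies in $\mathcal F_A$ because $\kappa\le1$. Hence $N(1)\le V$, and the last expression is non-negative.

*5) Condition (5).* By (A.6),
$$
\beta\int_0^1R_j\ \le\ \pi_j\ \le\ \int_0^1R_j.
$$
Let $\tilde R_j$ and $\tilde\pi_j$ be the corresponding quantities when owner $j$ declares $A_j'\preceq A_j$. The residual $r^a_{-j}$ is unchanged, while $W(A_j')\le W(A_j)$ and $V_{A_j'}\le V_{A_j}$. The equality in Lemma V.3 therefore gives $\tilde R_j\le R_j$, and
$$
\pi_j\ge\beta\int_0^1R_j\ge\beta\int_0^1\tilde R_j\ge\beta\tilde\pi_j.
$$
This completes the proof. ∎

### E. Proof of Corollary IV.3

If $C<\beta$, then $g<1$ on the non-empty interval $(a_0,1]$, so $c^*<1$ by (9). If $C=\beta$, then $g\equiv1$ and $c^*=1$. The mechanism for $C=\beta$ also satisfies (4) for every larger $C$. ∎

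### F. Proof of Proposition IV.4

Form a flow network with the following arcs:

- from a source to each device $i$, with capacity $e_i$;
- from each device $i$ to each step in the support of $P$, with capacity $\bar p_i$;
- from each such step $t$ to a sink, with capacity $P(t)$.

Its flows are exactly the feasible dispatches that do not exceed $P$.

Add the owners' devices in the order $1,\dots,m$. After each addition, augment to a maximum flow along shortest paths. Such a path never re-enters the source, so the energy delivered by a device never falls. After stage $j$, the first $j$ owners deliver their maximum possible total, so their individual energies cannot change later. Therefore
$$
|y_j|=V_{A_1\cup\dots\cup A_j}(P)-V_{A_1\cup\dots\cup A_{j-1}}(P).
$$
The feasible set of a union is the sum of the individual feasible sets, so understating $A_j$ cannot increase this quantity. The payments $\pi_j=|y_j|$ thus satisfy (3)–(5) with $(\beta,B,C)=(1,1,0)$, and $Y=V_A(P)$. ∎

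### G. Proof of Theorem IV.5

**Necessity.** Apply Lemma V.1 with $B=c=1$, $C=0$ and $\varphi=\theta\psi$, where $\psi$ is given by (A.3). This choice satisfies (7). Rearranging (8) and dividing by $1-\xi$ gives
$$
\theta\big(1+\beta\psi(\xi)\big)\le1.
$$
Let $\xi\to1$. If $\delta>0$, then $\psi\to1/\delta$, and we obtain $\theta\le\delta$. If $\delta=0$, then $\psi\to\infty$, and no $\theta>0$ is possible.

**Sufficiency.** Let $0<\theta\le\delta$, and consider the causal mechanism (13). Its outputs satisfy $y_j\in\beta\mathcal F_{A_j}+\delta\mathcal F_{A_j}=\mathcal F_{A_j}$. Their sum is $P-r_m+\min\{y^*,r_m\}$, which lies between $y^*$ and $P$. Hence $Y\ge V_{\delta A}(P)\ge V_{\theta A}(P)$. Conditions (3) and (4) hold with equality.

It remains to prove (5). The signal $(\beta/\delta)s_j$ lies in $\mathcal F_{\beta A_j}$. It is positive only at the finitely many steps where $r_m>0$, and $v_j<r_{j-1}$ at those steps. For small $\varepsilon>0$, the signal
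$$
(1-\varepsilon)v_j+\varepsilon(\beta/\delta)s_j
$$
therefore lies in $\mathcal F_{\beta A_j}$ and is at most $r_{j-1}$. By Theorem III.1 its energy cannot exceed $|v_j|$. Thus $|s_j|\le(\delta/\beta)|v_j|$, and
$$
V_{\beta A_j}(r_{j-1})\ \le\ \pi_j\ \le\ \frac1\beta\,V_{\beta A_j}(r_{j-1}).
$$
Understatement by owner $j$ leaves $r_{j-1}$ unchanged and cannot increase $V_{\beta A_j}(r_{j-1})$. This gives (5). ∎

## References

[1] M. P. Evans, S. H. Tindemans and D. Angeli, "Minimising unserved energy using heterogeneous storage units," arXiv:1807.09044, 2018.

[2] J. Cruise and S. Zachary, "Optimal scheduling of energy storage resources," arXiv:1808.05901, 2018.

[3] S. Zachary, S. Tindemans, M. Evans, J. Cruise and D. Angeli, "Scheduling of energy storage," arXiv:2006.16979, 2020.

[4] D. Angeli, Z. Dong and G. Strbac, "On optimal coordinated dispatch for heterogeneous storage fleets with partial availability," *IEEE Trans. Control Netw. Syst.*, vol. 10, no. 3, pp. 1137–1148, 2023.

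[5] S. Li, A. Shetty, K. Poolla and P. Varaiya, "Optimal resource procurement and the price of causality," arXiv:1906.02907, 2019.

[6] J. Anunrojwong, S. R. Balseiro, O. Besbes and B. Xu, "Battery operations in electricity markets: Strategic behavior and distortions," arXiv:2406.18685, 2024.

[7] Z. Jiang, X. Nie and S. Skoulakis, "The welfare gap of strategic storage: Universal bounds and price non-linearity," arXiv:2602.19660, 2026.

[8] R. M. Karp, U. V. Vazirani and V. V. Vazirani, "An optimal algorithm for on-line bipartite matching," in *Proc. STOC*, 1990.

[9] D. Hathcock, B. Jin, K. Patton, S. Sarkar and M. Zlatin, "The online submodular assignment problem," arXiv:2401.06981, 2024.

[10] M. Feldman, F. Fusco, S. Leonardi, S. Mauras and R. Reiffenhäuser, "Truthful matching with online items and offline agents," arXiv:2211.02004, 2022.

[11] B. Birnbaum and C. Mathieu, "On-line bipartite matching made simple," *SIGACT News*, vol. 39, no. 1, 2008.

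[12] N. R. Devanur, K. Jain and R. D. Kleinberg, "Randomized primal-dual analysis of RANKING for online bipartite matching," in *Proc. SODA*, 2013.

[13] M. Mahdian, H. Nazerzadeh and A. Saberi, "Allocating online advertisement space with unreliable estimates," in *Proc. ACM EC*, 2007.

[14] N. Chen, X. Deng and J. Zhang, "How profitable are strategic behaviors in a market?" in *Proc. ESA*, 2011.

[15] S. Dughmi and A. Ghosh, "Truthful assignment without money," arXiv:1001.0436, 2010.
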